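# The complexity of the preprocessing step for the project duration problem with partially renewable resources and general temporal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The partition-based branch-and-bound algorithm for project scheduling with partially renewable resources has an enumeration tree of polynomial depth. Before it branches, it computes the fixed point of the temporal and the W-interval consistency test. We determine the complexity of this preprocessing step for binary encoded numbers. Deciding whether the fixed point is nonempty is EXPTIME-complete, although the decision version of the scheduling problem is in NP. This holds for precedence constraints and one partially renewable resource with demands 0 and 1 whose periods are given as three intervals. It also holds for a single machine with minimum and maximum time lags. In both cases, no polynomial algorithm exists. For precedence constraints and renewable resources, in contrast, we compute the fixed point in polynomial time. For the weaker tests used below the root node, the problem with partially renewable resources is in NP, and it is NP-hard under Turing reductions for one resource with arbitrary demands.

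**Keywords** Project scheduling · Partially renewable resources · Minimum and maximum time lags · Consistency tests · Computational complexity

## 1 Introduction

A partially renewable resource limits the total consumption over a prescribed set of periods. Böttcher et al. (1999) added such resources to the resource-constrained project scheduling problem (RCPSP), which gives the RCPSP/π. Watermeyer and Zimmermann (2020) included minimum and maximum time lags (RCPSP/max-π) and introduced several consistency tests. Later, Watermeyer and Zimmermann (2022) devised a branch-and-bound algorithm whose depth is polynomial in the numbers of activities and resources and in the logarithm of the processing times. At the root, it iterates the temporal and the W-interval test until nothing changes. At all other nodes it uses weaker tests, since the stronger ones proved too slow in experiments.

The W-interval test assigns a trial start time to one activity, propagates the time lags, and checks the capacities. It thus resembles the shaving of Martin and Shmoys (1996), but it also deletes times from the interior of a domain. Schwalb and Dechter (1997) observed that temporal propagation can fragment domains into exponentially many intervals.

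The closest complexity results concern tests that only move the bounds of a domain. Mercier and Van Hentenryck (2007) showed that disjunctive edge finding reaches its fixed point in strongly polynomial time, whereas energetic reasoning can converge slowly. Bordeaux et al. (2011) proved that the fixed point problem for bound propagation on systems of linear inequalities is NP-complete. EXPTIME-completeness is known for $k$-consistency if $k$ is part of the input (Kolaitis and Panttaja 2003). The W-interval test, however, tries only one activity at a time.

In this paper, we ask whether the pseudo-polynomial dependence on time, which the partition-based algorithm removes from the depth, can also be removed from the preprocessing. To our knowledge, this question has not been studied. Table 1 answers it for the four problem classes on which the algorithm has been tested. In three of them, the preprocessing is harder than the problem it prepares, unless NP = EXPTIME.

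**Table 1** Deciding whether the preprocessing ends with nonempty domains (binary numbers, period sets given by intervals)

| | Precedence constraints | General temporal constraints |
|---|---|---|
| Renewable resources | polynomial (Theorem 3) | EXPTIME-complete (Theorem 2) |
| Partially renewable resources | EXPTIME-complete (Theorem 1) | EXPTIME-complete (Theorem 1) |

Section 2 defines the problem, and Sect. 3 illustrates the underlying effect. Section 4 proves the hardness results, and Sect. 5 presents the polynomial algorithm. Section 6 treats the weaker tests, and Sect. 7 concludes.

## 2 Problem description

All intervals consist of integers, and $]a,b]:=\{a+1,\dots,b\}$. A project has activities $V=\{0,\dots,n+1\}$, where $p_0=p_{n+1}=0$ and the real activities $1,\dots,n$ have processing times $p_i\ge1$. A schedule $S\in\mathbb Z_{\ge0}^{n+2}$ is time-feasible if $S_0=0$, $S_{n+1}\le\bar d$, and $S_j\ge S_i+\delta_{ij}$ for all arcs $(i,j)$. An arc with $\delta_{ij}=p_i$ is a precedence constraint.

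Resource $k$ has a period set $\Pi_k$ and a capacity $R_k$. An activity $i$ with demand $r^d_{ik}$ that starts at time $t$ consumes $r^c_{ik}(t):=r^d_{ik}\,|\,]t,t+p_i]\cap\Pi_k|$ units. The task is to minimize $S_{n+1}$ over the time-feasible schedules with $\sum_i r^c_{ik}(S_i)\le R_k$ for all $k$.

Throughout, numbers are encoded in binary and each $\Pi_k$ is given as a list of intervals. A renewable resource is given by its capacity and its demands. The tests treat it as one partially renewable resource per period.

A start time restriction $W$ assigns a set $W_i\subseteq[0,\bar d]$ to each activity. The set $\mathcal S_T(W)$ of time-feasible schedules with $S_i\in W_i$ for all $i$ is closed under componentwise minimum and maximum. We call a pair $(i,t)$ with $t\in W_i$ a *trial*. The temporal test deletes $t$ unless it is $W$-feasible, which means that $S_i=t$ for some $S\in\mathcal S_T(W)$. For $W$-feasible $t$, let $\underline S$ and $\overline S$ be the least and the greatest such schedule. The W-interval test deletes $t$ unless

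$$\sum_{j\in V}\min\{r^c_{jk}(\tau)\mid \tau\in W_j\cap[\underline S_j,\overline S_j]\}\le R_k\quad\text{for all }k. \tag{1}$$

For a renewable resource, activity $j$ contributes to (1) exactly in the periods of its *compulsory part* $]\overline S_j,\underline S_j+p_j]$.

We call $W$ *stable* if all $W_i$ are nonempty and every trial passes both tests. A trial that passes continues to pass when $W$ is enlarged. Hence, in any order of the tests, the preprocessing ends with the union $W^*$ of all stable restrictions, or with an empty domain if there are none. We study the following problem.

**(FIX)** Does a stable start time restriction exist?

Direct iteration takes time polynomial in $\bar d$ and the input length, so (FIX) is in EXPTIME.

In all instances that we construct or solve, the arcs between real activities form an acyclic graph, and all other arcs leave $0$ or enter $n+1$. Replacing $W_{n+1}$ by $\{\bar d\}$ then preserves stability, and the trials $(0,0)$ and $(n+1,\bar d)$ pass whenever any trial does. We therefore omit these two activities and regard their arcs as time windows.

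Suppose that the vectors $\min W$ and $\max W$ are time-feasible in such an instance. Then every $t\in W_i$ is $W$-feasible: start the descendants of $i$ at their maxima and the remaining activities $j\ne i$ at their minima. Moreover, $\underline S$ results from a *forward pass*. Each descendant $j$ of $i$ receives the least element of $W_j$ that satisfies its incoming arcs, and every other $j\neq i$ receives $\min W_j$. A symmetric backward pass yields $\overline S$.

## 3 Numerical example

Consider a chain of five activities with processing times $4,4,1,4,4$, demands $1,0,1,0,1$, and $\bar d=21$. The only resource has capacity 4 and period set $[1,4]\cup\{11\}\cup[18,21]$. Let $x_i\in[0,4]$ be the delay of activity $i$ beyond its earliest start time. The constraints are

$$x_1\le\dots\le x_5,\qquad (4-x_1)+\mathbf 1[x_3=2]+x_5\le4 .$$

Initially, the trial $x_3=2$ fails and the trial $x_2=2$ passes. Once the value 2 has been deleted for $x_3$, the trial $x_2=2$ implies $x_1\le2$ and $x_5\ge3$, so it fails as well.

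A hole in one domain has thus been copied to an activity without any demand. The consumptions of the first and the last activity have opposite slopes, so the same pair detects a hole at any interior position. We now use such pairs to shift, unite, and intersect sets of holes.

## 4 Hardness of the preprocessing step

**Theorem 1** *Problem (FIX) is EXPTIME-complete for instances with precedence constraints and one partially renewable resource, even if all demands are 0 or 1 and the period set is given as three intervals.*

**Theorem 2** *Problem (FIX) is EXPTIME-complete for instances with minimum and maximum time lags and one renewable resource of capacity 1 that every real activity requires.*

**Corollary 1** *There is an $\varepsilon>0$ such that no deterministic algorithm decides (FIX) on either class in time $\bar d^{\,\varepsilon}$ times a polynomial in the input length.*

Both theorems use the same source problem and the same network.

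### 4.1 Shift systems

A *shift system* has finitely many gates. A gate $g$ is either a seed, with $X_g=\{0\}$, or it has nonempty lists $I_g^-$ and $I_g^+$ of left and right inputs. An input $(h,d)$ consists of a source gate $h$ and an integer $d\ge0$. The sets $X_g\subseteq\mathbb Z_{\ge0}$ are the least solution of

$$X_g=\bigcup_{(h,d)\in I^-_g}(X_h+d)\ \cap\bigcup_{(h,d)\in I^+_g}(X_h+d). \tag{2}$$

The next lemma is a variant of known results on countdown games (Jurdziński et al. 2008) and on equations over sets of numbers (Jeż and Okhotin 2011). We include a proof because we need the size of the numbers.

**Lemma 1** *Deciding whether $N_0\in X_o$ for a given number $N_0$ and gate $o$ is EXPTIME-hard. This holds even if no gate is its own source and the two lists of a gate have no common source.*

*Proof* Fix a deterministic one-tape machine that halts within $2^m$ steps, where $m$ is polynomial in, and at least, the input length. We may assume that it starts in cell 1, never visits cell 0, and accepts in cell 1 with a fixed state and symbol.

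Write each configuration as a word of length $D:=2^m+3$, with the state attached to the scanned symbol. Concatenate these words to $w_0w_1\cdots$, repeating the halting configuration forever. The outer cells are never visited, so $w_\tau=f(w_{\tau-D-1},w_{\tau-D},w_{\tau-D+1})$ for all $\tau>D$ and a fixed function $f$. By induction on $\tau$, the sets $X_\sigma:=\{\tau\mid w_\tau=\sigma\}$ are the unique solution of

$$X_\sigma=J_\sigma\cup\bigcup_{f(\alpha,\beta,\gamma)=\sigma}\big((X_\alpha+D+1)\cap(X_\beta+D)\cap(X_\gamma+D-1)\big),$$

where $J_\sigma:=\{\tau\le D\mid w_\tau=\sigma\}$. Each $J_\sigma$ is a union of polynomially many shifts of the sets $Y_0=\{0\}$ and $Y_{j+1}=Y_j\cup(Y_j+2^j)$. Unions, intersections, and shifts are special cases of (2), and a gate that reads only itself gives the empty set. Acceptance is determined by the symbol at position $N_0:=2^mD+1$. All numbers are at most $2^{O(m)}$.

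Finally, take three copies of every gate. Let copy $j$ read its left inputs from copy $j+1$ and its right inputs from copy $j+2$, modulo 3. This does not change the sets. □

### 4.2 Project network

Fix a system as in Lemma 1, and set $t^*:=2N_0+1$ and $N:=t^*+1$. We describe activities by variables that equal their start times up to constants chosen later.

There is a *core variable* $x_g$ for each gate $g$ and a core variable $x_\rho$ for each input $\rho=(h,d)$ of $g$, with

$$x_\rho\le x_g,\quad x_\rho\le x_h+2d\quad(\rho\text{ left}),\qquad x_\rho\ge x_g,\quad x_\rho\ge x_h+2d\quad(\rho\text{ right}).$$

One further right input $\omega=(o,0)$ belongs to no gate. Its core variable satisfies $x_\omega\ge x_o$.

A *probe* $e$ consists of two new variables $u_e,z_e$ and a tolerance $\sigma_e$.

- Each non-seed gate owns one probe with $\sigma_e=1$. It satisfies $u_e\le x_\rho$ for all left inputs and $z_e\ge x_\rho$ for all right inputs of the gate.
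- Each left input $\rho=(h,d)$ owns two probes with $\sigma_e=0$, $u_e\le x_\rho$, and $z_e\ge x_h+2d$.
- Each right input $\rho=(h,d)$ owns two probes with $\sigma_e=0$, $u_e\le x_h+2d$, and $z_e\ge x_\rho$.

Let $K$ be the number of probes. A variable *lies on* $e$ if it belongs to a path from $u_e$ to $z_e$. By the assumptions in Lemma 1, the inner variables of these paths are the gate and its inputs for a gate probe, and $x_\rho,x_h$ for an input probe. In particular, each variable lies on at most one gate probe.

Finally, there is a variable $y\le x_\omega$ with window $[-M,t^*]$. All other variables so far have window $[-M,M]$.

Sections 4.3 and 4.4 extend this acyclic network. The extensions keep every $u_e$ a source and every $z_e$ a sink, and they create no new path from $u_e$ to $z_e$. Added variables are joined only to $y$ or to each other. Let $\Lambda$ be the sum of the absolute lags in the extended network, and set $M:=10(KN+\Lambda)$. The earliest and latest values of the core and probe variables then satisfy $ES<0$ and $LS>N+\Lambda$.

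The intended holes are $H_g:=\{2\tau+1\mid\tau\in X_g,\ \tau\le N_0\}$ for a gate and $H_\rho:=H_h+2d$ for an input $\rho=(h,d)$. Both ends of the probes owned by $\rho$ also get the holes $H_\rho$, and all other variables get none. Let $W^\circ$ arise from the intervals $[ES,LS]$ by deleting these holes. Since $\min W^\circ=ES$ and $\max W^\circ=LS$, the passes of Sect. 2 apply. We write $\underline z_e$ and $\overline u_e$ for the least value of $z_e$ and the greatest value of $u_e$ in a trial.

**Lemma 2** *For every trial $(v,t)$ of $W^\circ$ and every probe $e$, at least one of the following holds:*

*(i) $v\ne z_e$ and $\underline z_e\le0$;*

*(ii) $v\ne u_e$ and $\overline u_e\ge N$;*

*(iii) $v$ lies on $e$ and $\underline z_e-\overline u_e\le\sigma_e$.*

*Proof* If $v$ does not lie on $e$, it is not an ancestor of $z_e$ or not a descendant of $u_e$. Then $\underline z_e=ES_{z_e}$ or $\overline u_e=LS_{u_e}$, which gives (i) or (ii).

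Let $v$ lie on $e$. Perform both passes along the paths of $e$ only, respecting holes but ignoring windows, and call the results $z'$ and $u'$. Every other arc that enters a variable of this forward pass starts at a variable with value $ES$, and symmetrically for the backward pass. Induction along the paths therefore gives

$$\underline z_e=\max(ES_{z_e},z'),\qquad \overline u_e=\min(LS_{u_e},u').$$

If $\underline z_e\ne z'$ or $\overline u_e\ne u'$, then (i) or (ii) holds. So assume equality in both.

On a probe of an input $(h,d)$, replace $x_h$ by $x_h+2d$. All four variables then have the same holes and all lags are zero. Hence $u'=z'$, which gives (iii).

On the probe of a gate $g$, all lags are zero and all holes are odd. Thus $u'\in\{t-1,t\}$ and $z'\in\{t,t+1\}$, and both equal $t$ if $t$ is even. If $v$ is $u_e$ or a left input, then $u'=t$. If $v$ is $z_e$ or a right input, then $z'=t$. So (iii) can fail only if $v=x_g$ and $t$ is a hole of both a left and a right input. For $t<N$, equation (2) would then give $t\in H_g$, which is impossible. For $t>N$, we have $u'\ge N$ and thus (ii). □

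Call a trial $(v,t)$ *critical* if $v$ is a non-seed core variable, $t\in[1,t^*]$, and every probe $e$ owned by $v$ satisfies

$$\big|\,]\overline u_e,\underline z_e]\cap[1,N]\,\big|>\sigma_e. \tag{3}$$

**Lemma 3** *Let $W$ be stable, without critical trials, and with $1\notin W_s$ for every seed $s$. If $N_0\in X_o$, then $t^*\notin W_\omega$.*

*Proof* Let $\rho=(h,d)$ be an input, and let $t\in[1,t^*]$ with $t-2d\notin W_h$. A trial $(x_\rho,t)$ would give $\overline u_e\le t<\underline z_e$ on both probes of a left input, and $\overline u_e<t\le\underline z_e$ on both probes of a right input. It would be critical, so $t\notin W_\rho$.

If a left and a right input of $g$ both lack $t$, a trial $(x_g,t)$ would give $\overline u_e\le t-1$ and $\underline z_e\ge t+1$ on the probe of $g$. Hence $t\notin W_g$.

Induction over the iteration that generates the least solution of (2) now shows $H_g\cap W_g=\emptyset$ for all gates. Applying the first step to $\omega$ proves the claim. □

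### 4.3 One partially renewable resource

Let $\langle x\rangle_p:=\min(\max(x,0),p)$ for $p\ge1$. A *ramp system* has integer variables with windows, arranged in layers $0,\dots,4$. It has time lags from lower to higher layers and a capacity $R$ for the total cost. The costs have the form $r\langle\beta-x\rangle_p$ in layer 0 and $r\langle x-\alpha\rangle_p$ in layer 4, with individual parameters. Variables in layer 2 may cost $\max(2-|x-1|,0)$. All other costs are zero.

**Lemma 4** *A ramp system can be transformed in polynomial time into an instance with precedence constraints and one partially renewable resource on three intervals, preserving the answer to (FIX). The demands are 0, 1, and the factors $r$.*

*Proof* Let $Z\ge2$ bound the absolute values of all data, and set

$$P:=10Z,\qquad \bar d:=6P,\qquad \Pi:=\,]0,P]\ \cup\ ]3P+1,3P+3]\ \cup\ ]5P,6P].$$

A variable of layer 0 or 4 becomes an activity with processing time $p$ and demand $r$. It starts at $x+P-\beta$ or $x+5P-\alpha-p$, respectively. A variable of layer $\lambda\in\{1,2,3\}$ becomes an activity with processing time 2 that starts at $x+(\lambda+1)P$. Its demand is 1 if it has a cost and 0 otherwise. The consumptions now equal the costs.

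Every lag, including those from $0$ and to $n+1$, is at least $6Z$ and thus exceeds every processing time. Replace each arc $(i,j)$ by precedence constraints $i\to f\to j$, where the new activity $f$ has processing time $\delta_{ij}-p_i$ and no demand.

A stable restriction of the new instance remains stable when the new activities are dropped. Conversely, a stable $W$ extends by $W_f:=W_i+p_i$. Indeed, the old trials are unchanged, and the trial $(f,t+p_i)$ admits every schedule of the old activities that $(i,t)$ admits. □

All probes now have to share one capacity. We add arcs that make unrelated probes contribute a constant.

*Proof of Theorem 1* Set $R:=KN+1$. Let $z_e$ cost $\langle z_e\rangle_N$, let $u_e$ cost $\langle N-u_e\rangle_N=N-\langle u_e\rangle_N$, and let each seed cost $\max(2-|x-1|,0)$. For each core variable $x$ and each probe $e$ on which it does not lie, add

$$z_e\ge x+N\ \text{ if $x$ is an ancestor of $z_e$},\qquad u_e\le x-N\ \text{ otherwise}. \tag{4}$$

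These arcs create no new path from $u_e$ to $z_e$. On any such path, the last core variable was already an ancestor of $z_e$, and hence so was the first. Thus the first arc is old. The last core variable then lay on $e$, so the last arc is old as well.

Let $y$ cost $\langle t^*-y\rangle_1$. With $\kappa:=R-2t^*\ge1$, add a variable $y'\ge y$ with window $[-M,M]$ and cost $\langle y'-t^*+\kappa\rangle_\kappa$. Add two variables $u_0\le z_0$ with windows $[0,R]$ and costs $R-u_0$ and $z_0$. This is a ramp system whose factors are all 1. Left inputs, gates, and right inputs form its layers 1, 2, and 3.

Suppose that $N_0\notin X_o$, and consider a trial $(v,t)$ of $W^\circ$. By Lemma 2, a probe contributes at most $N$ to (1), except that a gate probe on which $v$ lies may contribute $N+1$. A seed other than $v$ contributes nothing, since its range in the trial contains its $ES$ or its $LS$. We distinguish six cases.

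- If $v$ is a seed, it lies on no gate probe and costs at most 1.
- If $v$ is $x_\omega$ or one of its two successors, it lies on no gate probe, and $y$ adds at most 1.
- If $v=y$, then $y$ and $y'$ together contribute at most $\kappa$. The two successors of $x_\omega$ contribute at most $t^*$ each, because $t^*\notin H_\omega$. Nothing else contributes.
- If $v=y'$, the total is at most $\kappa+1\le R$.
- If $v\in\{u_0,z_0\}$, the total is $R$.
- Otherwise, only the probes contribute.

In each case the total is at most $R$, so $W^\circ$ is stable.

Now suppose that $N_0\in X_o$ and that $W$ is stable. In a trial of a core variable at $t\in[1,t^*]$, every probe contributes at least $N$. This follows from $\overline u_e\le\underline z_e$ if the variable lies on $e$, and from (4) otherwise. In the first case, the excess over $N$ is the left-hand side of (3). Hence a critical trial, or the trial of a seed at 1, would yield at least $KN+2>R$.

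Lemma 3 gives $t^*\notin W_\omega$. A trial $(y,t^*)$ would therefore yield at least $\kappa+2N=R+2$. So $y$ costs 1 throughout $W_y$. Every trial of $z_0$ then yields at least $R+1$, a contradiction.

Thus (FIX) has a positive answer exactly if $N_0\notin X_o$. Since EXPTIME is closed under complement, Lemmas 1 and 4 complete the proof. □

All these instances are unsolvable, because $u_0$ and $z_0$ consume at least $R$ units and each probe at least $N$. The difficulty lies entirely in predicting whether the tests detect this.

### 4.4 One machine

*Proof of Theorem 2* We use the network of Sect. 4.2 without the arcs (4). Add variables $y'\ge y$ and $u_0\le z_0$, all three with window $[t^*-1,t^*]$. Every variable positions one job, and the jobs are grouped into blocks.

- Each probe has a block, in which $z_e$ occupies $]z_e-\sigma_e-M,\,z_e-\sigma_e]$ and $u_e$ occupies $]u_e,\,u_e+M+N]$.
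- The block of the first probe of $\omega$ also contains $y'$, which occupies $]y',y'+1]$.
- Each core variable $x$ occupies $]x,x+1]$ in a block of its own. The block of a seed also contains a job fixed to $]1,2]$.
- In a last block, $y$ occupies $]y,\,y+M+t^*]$, $u_0$ occupies $]u_0,u_0+1]$, and $z_0$ occupies $]z_0-1,z_0]$.

Shift the blocks by consecutive positive multiples of $10M$, so that different blocks never meet, and let $\bar d$ be the next multiple. Condition (1) says that the compulsory parts are pairwise disjoint.

In every trial, the compulsory parts of $z_e$ and $u_e$ contain

$$]-\sigma_e,\ \underline z_e-\sigma_e]\quad\text{and}\quad]\overline u_e,\ N], \tag{5}$$

respectively. For $W^\circ$, equality holds unless the job is the trial variable, since $z_e$ is a sink and $u_e$ is a source.

Suppose that $N_0\notin X_o$, and consider a trial of $W^\circ$. In cases (i) and (ii) of Lemma 2, one job of the probe has no compulsory part. In case (iii), the part of $z_e$ ends no later than that of $u_e$ begins. The seeds cause no conflict, because they lack the value 1.

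Job $y'$ has a compulsory part only in its own trials and in $(y,t^*)$. In the former, the other two jobs of its block have none. In the latter, $y'$ covers period $N$, the part of $z_e$ ends at $t^*$, and $u_e$ has none.

Jobs $u_0$ and $z_0$ have compulsory parts only in trials of one of them, in which $y$ has none. They overlap only if $u_0=t^*-1$ and $z_0=t^*$, and neither value forces the other. Hence $W^\circ$ is stable.

Now suppose that $N_0\in X_o$ and that $W$ is stable. The fixed jobs exclude the value 1 for the seeds. In a critical trial, the least element of the set in (3) would belong to both intervals in (5). Thus Lemma 3 gives $t^*\notin W_\omega$.

In a trial $(y,t^*)$, both $y'$ and the job $z_e$ of its block would cover period $N$. So $y<t^*$ throughout $W_y$, and $y$ always covers period $t^*$. But $z_0=t^*$ covers this period as well, and $z_0=t^*-1$ forces $u_0$ to cover it. Every trial of $z_0$ fails, a contradiction. □

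*Proof of Corollary 1* By the time hierarchy theorem, some language can be decided in time $2^{O(\nu)}$ but not in time $2^\nu\nu^{O(1)}$, where $\nu$ is the word length. For this language, $m=O(\nu)$ in Lemma 1. Both reductions then produce instances of length $\nu^{O(1)}$ with $\bar d\le2^{C\nu}$ for a constant $C$. Take $\varepsilon:=1/C$. □

## 5 Fixed point algorithm for the RCPSP

In this section, all arcs are precedence constraints, the network is acyclic, and all resources are renewable. A set of activities is *forbidden* if its total demand exceeds some capacity. We assume that no single activity is forbidden, since otherwise nothing is stable. We write $j\preceq j'$ if $j=j'$ or $j$ is an ancestor of $j'$, and $d_{jj'}$ for the length of a longest path from $j$ to $j'$.

A *box* is a pair of integer vectors with $0\le a_j\le b_j\le\bar d-p_j$ for $j=1,\dots,n$. Put $c_j:=a_j+p_j$. An integer $t$ is *blocked* for $j$ if, for some forbidden set $F\ni j$, the interval $]t,t+p_j]$ and all intervals $]b_l,c_l]$ with $l\in F\setminus\{j\}$ share a period. Equivalently,

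$$b_h<c_l\quad\text{and}\quad b_h-p_j<t<c_l\qquad\text{for all }h,l\in F\setminus\{j\}. \tag{6}$$

The blocked times of $j$ form $O(n)$ intervals, which can be read off the resource profiles of the intervals $]b_l,c_l]$, $l\neq j$. Let $W_j(a,b)$ be the set of unblocked times in $[a_j,b_j]$.

For an activity $i$ and a time $t$, let $\hat S=\hat S(i,t)$ be the greatest integer vector $\hat S\le b$ that satisfies the precedence constraints, has $\hat S_i\le t$, and has no blocked entry. Its entries may be negative, and a backward pass computes it. We call $t$ *premature* for $i$ if

- $\hat S_j<a_j$ for some $j\ne i$, or
- the intervals $]\hat S_j,c_j]$ of some forbidden set share a period.

This can be checked in polynomial time. It remains true when $t$ decreases or the box shrinks. Binary search therefore finds the least time $A_i(a,b)\in[0,\bar d]$ that is not premature, where $A_i(a,b):=\bar d+1$ if there is none. The time reversal $S_j\mapsto\bar d-S_j-p_j$, with all arcs reversed, defines the corresponding upper bounds $B_i(a,b)$.

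The *cross comparisons* are the inequalities

$$a_l>b_h-d_{jj'}-q-q'\qquad(1\le h,l\le n,\quad j\preceq j',\quad q,q'\in\{0,p_1,\dots,p_n\})$$

and their images under time reversal. There are $O(n^6)$ of them, all of the form $a_l>b_h+\text{const}$. As the box shrinks, each can only change from false to true. Two boxes are *similar* if they satisfy the same cross comparisons.

Algorithm 1 makes all possible progress within a similarity class at once. To raise the lower bounds, it iterates from above. This works because a deduction at time $t$ depends only on earlier times, a principle familiar from AND/OR networks with positive lags (Möhring et al. 2004).

**Algorithm 1: Fixed point for the RCPSP**

```
Input:  Instance of the RCPSP with maximum project duration d̄
Output: W* on the real activities, if a stable restriction exists

1  a_j := 0 and b_j := d̄ − p_j for all j
2  while a ≤ b do
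3      if A(a,b) ≤ a and B(a,b) ≥ b then return W(a,b)
4      ā := greatest vector such that (ā,b) is similar to (a,b)
5      x := ā
6      repeat n times x := min(ā, max(a, A(x,b)))
7      a := x
8      Update b by the time-reversed version of lines 4–7
9      (a,b) := (max(a, A(a,b)), min(b, B(a,b)))
10 terminate (no stable restriction exists)
```

In line 4, $\bar a_l$ is the least right-hand side of a false cross comparison for $a_l$. In particular, $a\le\bar a\le b$.

**Theorem 3** *For precedence constraints and any number of renewable resources, Algorithm 1 decides (FIX) in polynomial time. If a stable restriction exists, $W^*$ consists of $O(n)$ intervals per activity and can be computed in polynomial time.*

The proof rests on two lemmas.

**Lemma 5** *If $W$ is stable and $(a,b)=(\min W,\max W)$, then $W\subseteq W(a,b)$, $A(a,b)\le a$, and $B(a,b)\ge b$. Conversely, if a box satisfies these two inequalities, then $W(a,b)$ is stable.*

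*Proof* Let $W$ be stable. In every trial, the compulsory part of $l$ contains $]b_l,c_l]$, so no time in $W$ is blocked. In the trial $(i,a_i)$ we have $a=\underline S\le\overline S\le\hat S(i,a_i)$. The intervals $]\hat S_j,c_j]$ are therefore contained in the compulsory parts, and $a_i$ is not premature. The claim for $B$ is symmetric.

Conversely, assume both inequalities, so that no $a_i$ is premature. A violated precedence constraint $a_i<a_j+p_j$ would make $a_i$ premature, and so would a blocked $a_i$. Hence $a\in\mathcal S_T(W(a,b))$, and symmetrically $b\in\mathcal S_T(W(a,b))$. Thus every time in $W(a,b)$ passes the temporal test. Moreover, $\hat S(i,a_i)\ge a$, so this vector is the greatest schedule of the trial $(i,a_i)$.

Consider any trial $(i,t)$ and a period $q$. If $q\le t$, neither $i$ nor a descendant of $i$ covers $q$. Every other $j$ has $\underline S_j=a_j$ and $\overline S_j\ge\hat S_j(i,a_i)$, so an overload in $q$ would make $a_i$ premature. The case $q>t+p_i$ is symmetric. If $q\in\,]t,t+p_i]$, no ancestor or descendant of $i$ covers $q$, and each unrelated activity $l$ has the compulsory part $]b_l,c_l]$. There is no overload, because $t$ is not blocked. □

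**Lemma 6** *Let $(a,b)$ and $(a',b')$ be similar boxes with $\min(a_l,t)=\min(a'_l,t)$ for all $l$. Then $t$ is premature for $i$ in both boxes or in neither.*

*Proof* We describe $\hat S(i,t)$ by derivations. A *bound* is a pair $(j,G)$, where $G$ is a nonempty set of formal terms. Its value $\operatorname{val}(G)$ is the greatest value of these terms. The initial bounds are $(i,\{t\})$ and all $(j,\{b_j\})$. From $(j',G)$ we derive

$$\big(j,\ \{b_h-p_j\mid h\in F\setminus\{j\}\}\big)$$

whenever $j\preceq j'$, the set $F\ni j$ is forbidden, and

$$b_h<c_l\quad\text{and}\quad\operatorname{val}(G)-d_{jj'}<c_l\qquad\text{for all }h,l\in F\setminus\{j\}.$$

Let $\mu_j$ be the minimum of $\operatorname{val}(G)-d_{jj'}$ over the finitely many derivable bounds $(j',G)$ with $j\preceq j'$. By (6) and induction, every derivable bound satisfies $\hat S_{j'}\le\operatorname{val}(G)$. Hence $\hat S\le\mu$. On the other hand, $\mu$ satisfies the precedence constraints, $\mu\le b$, and $\mu_i\le t$. No $\mu_j$ is blocked, since otherwise a smaller bound could be derived. Therefore $\hat S=\mu$.

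It follows that $\hat S_j<s$ holds exactly if some derivable $(j',G)$ with $j\preceq j'$ has $\theta-d_{jj'}<s$ for all $\theta\in G$. Whether $t$ is premature depends only on the relations $\hat S_j<c_l$ and, for $j\ne i$, $\hat S_j<a_j$. These relations, and derivability itself, are thus determined by the comparisons

$$b_h<c_l,\qquad\theta-d_{jj'}<c_l,\qquad\theta-d_{jj'}<a_j\quad(j\ne i).$$

Those without the term $t$ are cross comparisons. The term $t$ occurs only with $j'=i$. It gives $a_l>t-d_{ji}-p_l$ or, for $j\ne i$, $a_j>t-d_{ji}$. Since processing times are positive, both right-hand sides are less than $t$. The outcomes therefore depend only on the numbers $\min(a_l,t)$. □

*Proof of Theorem 3* Consider the monotone map $T(x):=\min(\bar a,\max(a,A(x,b)))$ on the vectors $a\le x\le\bar a$, and let $x^*$ be its least fixed point. All boxes $(x,b)$ are similar. For each integer $s$, Lemma 6 applied to all $t\le s$ gives

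$$\min(x,s)=\min(x^*,s)\ \Rightarrow\ \min(T(x),s+1)=\min(x^*,s+1), \tag{7}$$

with componentwise minima. Suppose that $x\ge x^*$ agrees with $x^*$ in all entries with $x^*_l<s$. By (7), $T(x)\ge x^*$ agrees with $x^*$ in all entries with $x^*_l\le s$. Letting $s$ run through the at most $n$ distinct entries of $x^*$ shows that line 6 computes $x^*$.

Next, the current box always contains the box $(a^*,b^*)$ of any stable restriction. Indeed, $x\le a^*$ and $b\ge b^*$ imply $A(x,b)\le A(a^*,b^*)\le a^*$ by Lemma 5. Iterating $T$ from $a$ thus gives $x^*\le a^*$. The same argument covers lines 8 and 9. So line 10 is correct. By Lemma 5, the restriction returned in line 3 is stable. It contains every stable restriction, because a larger box blocks no additional times.

For the running time, note that lines 4–8 stay within one similarity class. By Lemma 6, line 8 does not change $A(a,b)$. If line 9 raises $a_i$, then $x^*=T(x^*)$ forces $x^*_i=\bar a_i$, and so a cross comparison becomes true. The same holds if line 9 lowers some $b_i$. If line 9 changes nothing, the next iteration returns. Hence there are $O(n^6)$ iterations, each of polynomial length.

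Finally, a passing trial $(n+1,t)$ still passes when $t$ increases up to $\bar d$. So $W^*_{n+1}$ is an interval, which binary search finds. □

## 6 Consistency tests below the root

At the remaining nodes, Watermeyer and Zimmermann (2022) use one of two sets of tests, $\Gamma^B$ and $\Gamma^T$. Both contain the resource-bound test, whose fixed points satisfy

$$\max_{t\in W_i}r^c_{ik}(t)+\sum_{j\ne i}\min_{t\in W_j}r^c_{jk}(t)\le R_k\qquad\text{whenever }r^d_{ik}>0. \tag{8}$$

In addition, $\Gamma^B$ requires that $\min W$ and $\max W$ are time-feasible, and $\Gamma^T$ requires that every time in $W$ is $W$-feasible. The hardness proof of Bordeaux et al. (2011) uses many inequalities with arbitrary coefficients. Here, one resource suffices.

**Theorem 4** *For partially renewable resources, deciding whether $\Gamma^B$ has a fixed point with nonempty domains is in NP. It is NP-hard under Turing reductions for precedence constraints and one resource with arbitrary demands. The same holds for $\Gamma^T$.*

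*Proof* Given a fixed point of $\Gamma^B$, keep in each $W_j$ its minimum, its maximum, and one time of least consumption for each resource. For $\Gamma^T$, keep for each pair $(j,k)$ the start times of one schedule in $\mathcal S_T(W)$ that minimizes $r^c_{jk}$. In both cases, the result is a fixed point of polynomial size. This proves membership in NP.

Eisenbrand and Rothvoß (2008) proved that it is NP-hard under Turing reductions to compute the least integer $t\ge0$ with

$$t\ge C+\sum_{j=1}^m C_j\lceil t/P_j\rceil, \tag{9}$$

given positive integers $C,C_j,P_j$ with $\sum_jC_j/P_j<1$. The number $Q:=C\prod_jP_j$ satisfies (9). By binary search, it therefore suffices to decide whether a solution $t\le D$ exists for a given $D<Q$.

We construct a ramp system with capacity $Q-C$. For $j=1,\dots,m$, put $U_j:=Q/P_j$ and take variables $u_j\le z_j$ in $[0,U_j]$ with costs $C_j(U_j-u_j)$ and $P_jz_j$. Add $u_0\le z_0$ in $[0,Q-D]$ with costs $Q-D-u_0$ and $z_0$. The transformation of Lemma 4 also preserves the existence of fixed points of $\Gamma^B$ and $\Gamma^T$, by the same extension $W_f:=W_i+p_i$.

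Let $W$ be a fixed point of either set, so that $\max W_{u_j}\le\max W_{z_j}$ for all $j\geq 0$. Put $t:=C+\sum_{j\ge1}C_j(U_j-\max W_{u_j})$. Condition (8) for $z_j$ gives $P_j\max W_{u_j}\le Q-t$. Hence $U_j-\max W_{u_j}\ge\lceil t/P_j\rceil$, and $t$ satisfies (9). Condition (8) for $z_0$ gives $(Q-D)+(t-C)\le Q-C$, so $t\le D$.

Conversely, let $t\le D$ satisfy (9). Restrict $u_j$ and $z_j$ to $[0,U_j-\lceil t/P_j\rceil]$ for $j\ge1$. All remaining values are $W$-feasible, and the minimum costs sum to at most $t-C$. Since $C_j\le P_j$ and $t\le D$, the cost of each variable varies by at most $Q-t$. Thus (8) holds. □

## 7 Conclusions

With binary encoded times, the exact fixed point of the temporal and the W-interval test cannot be computed in polynomial time. One partially renewable resource on three intervals is enough for this, and so is one machine with general temporal constraints. The reason is that the tests derive new holes from old ones and can thereby carry out a computation along the time axis. In the classical RCPSP, every hole is caused directly by compulsory parts, and the same fixed point can be computed in polynomial time.

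These are worst-case statements for long planning horizons. They do not apply to a preprocessing that is stopped early, nor to other tests that delete at least the same start times. It remains open for which instances such stronger tests can run in polynomial time, and whether Algorithm 1 is useful in practice for finely divided horizons.
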